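# A Sharp Stiffness Threshold for Spurious Minima of the Network Potential in Lossless Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy-based controller of Arghir and Dörfler drives a multi-machine power system to a critical point of a network potential, the magnetic minus the electric energy of the steady-state circuit. We ask when the only local minima of this potential are the states with equal rotor angles. The answer is expressed through a stiffness $\Lambda$, the algebraic connectivity of the lines relative to the stator susceptances. Consider a lossless network with positive definite susceptance matrix and no cycle longer than $N\ge4$. We prove that every non-synchronous critical point has a direction of negative curvature if $\Lambda>\frac12(1-\tan^2\frac{\pi}{N})$. Machines and lines may be arbitrarily heterogeneous, and for each $N\ge5$ the uniform ring shows that the constant is optimal. In particular, $\Lambda\ge\frac12$ suffices on every graph. Small losses and loads raise this bound only at second order, uniformly in the network size. With regulated excitation and the original damping condition, the controller then synchronizes the machines from almost every initial condition.

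## I. Introduction

This paper asks how strong a transmission network must be, compared with the machines it connects, to rule out stable circulating power flows.

The question arises from the work of Arghir and Dörfler [1]. They attach to the steady-state circuit a potential $\mathcal S$ of the rotor angles and design a feedback that descends it. Their analysis gives convergence to the critical set of $\mathcal S$, which may have many components. Equal angles are observed in simulation, but no condition is given that excludes other local minima.

Stable flows around loops have long been known [2], and they are classified by winding numbers [3], [4]. That theory holds the bus voltage magnitudes fixed. A uniform ring of five or more buses then has a stable twisted state however strong its lines are. In $\mathcal S$ only the electromotive forces behind the stators have fixed magnitude. A loop flow therefore depresses the voltages that carry it, and strong lines can destabilize it.

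Eliminating the buses turns $\mathcal S$ into a Kuramoto energy with weighted all-to-all coupling. Spurious minima of such energies have been excluded by density conditions on unweighted graphs [6]–[8] and by rank conditions on the coupling [9]. Closest to our question is the theorem of Rakoto Endor and Waldspurger [10], extended by McRae [11]: it suffices that a diagonally preconditioned Laplacian have condition number below two. In terms of the stiffness $\Lambda$ alone, this gives $\Lambda\ge1$ for lossless networks.

We find the exact threshold for lossless networks with positive definite susceptance matrix. If no cycle is longer than $N\ge4$, it is

$$\lambda_N=\tfrac12\Big(1-\tan^2\frac\pi N\Big).\tag{1}$$

Thus $\lambda_4=0$, $\lambda_5=\sqrt5-2$, $\lambda_6=\frac13$, and $\lambda_N$ increases to $\frac12$. That the twisted state of a uniform ring loses stability at (1) is a Fourier calculation of the kind made in [5]. Our contribution is that no other topology, choice of parameters or angle pattern survives at a higher stiffness.

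The proof tests the Hessian along $\cos\theta$ and $\sin\theta$, as in [6], [10], [11], and uses winding numbers as in [3], [4]. The new step is to weight these directions by the local voltage depression and to bound the result on the physical graph, by one inequality per line and one per bus.

Section II fixes notation and Section III describes the model. Section IV states the problem and treats the ring. Section V proves the threshold and its extension to small losses, and Section VI applies them to the closed loop.

## II. Notation

We identify the $\alpha\beta$-plane with $\mathbb C$ and write $j$ for the imaginary unit. Products and functions of vectors are taken entrywise, and $[x]$ is the diagonal matrix with diagonal $x$. The largest absolute row sum of a matrix is $\|\cdot\|_\infty$. For $\theta\in\mathbb T^n$ we put $u=\exp(j\theta)$, and we call $\theta$ *synchronous* if its entries are equal. Given weights $\mu_k>0$, we write

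$$\int x=\sum_k\mu_kx_k,\qquad \langle x,y\rangle=\operatorname{Re}\int\bar xy,\qquad \|x\|^2=\langle x,x\rangle .$$

Self-adjointness refers to this inner product. Cycles are simple.

## III. Modelling

### A. The steady-state circuit

As in [1], there are $n\ge2$ buses on a connected simple graph with incidence matrix $E$. Each bus carries a machine, a capacitance $C_k\ge0$ and a load conductance $G_k\ge0$. Stators and lines have positive inductances and nonnegative resistances. At the frequency $\omega_0>0$, define the diagonal matrices

$$Z_s=R_s+j\omega_0L_s,\qquad Y_c=G+j\omega_0C,\qquad Z_t=R_t+j\omega_0L_t .$$

With the rotor currents at their set-points, the electromotive forces are $\xi=jeu$, with constant amplitudes $e_k>0$. The network flow $\hat\pi(\theta)=(\hat i_s,\hat v,\hat i_t)$ solves

$$Z_s\hat i_s=\hat v-\xi,\qquad Y_c\hat v=-E\hat i_t-\hat i_s,\qquad Z_t\hat i_t=E^\top\hat v,\tag{2}$$

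and the network potential of [1] is

$$\mathcal S(\theta)=\tfrac12\hat i_s^*L_s\hat i_s-\tfrac12\hat v^*C\hat v+\tfrac12\hat i_t^*L_t\hat i_t .$$

Write the stator admittances as $g_k-jb_k$ and the line admittances as $g_{kl}-jb_{kl}$, with $g_{kl}=b_{kl}=0$ where there is no line. Define real symmetric matrices $\mathcal G$ and $B$ by

$$Z_s^{-1}+Y_c+EZ_t^{-1}E^\top=\mathcal G-jB .$$

Thus $B$ is the Laplacian of the weights $b_{kl}$ plus the diagonal entries $b_k-\omega_0C_k$.

**Assumption 1.** The susceptance matrix $B$ is positive definite. □

This is assumed throughout. It holds, for example, if $\omega_0C_k<b_k$ at each bus. The network is *lossless* if $R_s$, $R_t$ and $G$ vanish.

### B. Normalized coordinates

The matrix $B$ is an irreducible Stieltjes matrix, so its inverse has positive entries. Put

$$p_k=b_ke_k,\qquad h=B^{-1}p,\qquad \mu_k=p_kh_k,\qquad a_{kl}=b_{kl}h_kh_l .$$

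In a lossless network, $h$ is the voltage profile at synchrony. Scaling by $h$ is the classical ground-state transformation; a similar scaling is used for voltage collapse in [12]. Define

$$(\mathcal Lx)_k=\frac1{\mu_k}\sum_la_{kl}(x_k-x_l),\qquad \mathcal E(x)=\langle x,\mathcal Lx\rangle=\sum_{k<l}a_{kl}|x_k-x_l|^2 .$$

The resolvent $A=(I+\mathcal L)^{-1}$ is self-adjoint and positive definite. Its entries are positive and its rows sum to one.

**Definition 1 (Stiffness and loss ratio).** The *stiffness* $\Lambda$ is the smallest positive eigenvalue of $\mathcal L$. The *loss ratio* is

$$\nu=\max_k\ \max\Big\{\frac{g_k}{b_k},\ \frac{(g_k+G_k)h_k+\sum_lg_{kl}(h_k+h_l)}{p_k}\Big\}.\qquad\square$$

For identical machines and $C=0$, the stiffness is the algebraic connectivity of the line susceptances divided by the stator susceptance.

**Lemma 3.1 (Resolvent form).** There is a real self-adjoint matrix $\Delta$ such that

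$$\omega_0\mathcal S(\theta)=\text{const}-\tfrac12\langle u,(A+\Delta)u\rangle .\tag{3}$$

If $\nu<1$, then $\|\Delta\|_\infty\le4\nu^2/(1-\nu^2)$. In particular, $\Delta=0$ in a lossless network.

*Proof of Lemma 3.1:* By (2),

$$-\xi^*\hat i_s=\hat i_s^*\bar Z_s\hat i_s+\hat v^*Y_c\hat v+\hat i_t^*\bar Z_t\hat i_t,$$

so $2\omega_0\mathcal S=\operatorname{Im}(\xi^*\hat i_s)$. Solving (2) gives

$$-\hat i_s=\big(Z_s^{-1}+j[b+jg](B+j\mathcal G)^{-1}[b+jg]\big)\xi .$$

The matrix in parentheses is symmetric, so the imaginary part of its quadratic form is the form of its imaginary part. Its first term contributes a constant.

Comparing off-diagonal entries and row sums shows that $[h]B[h]=[\mu](I+\mathcal L)$. With $T=[g/b]$ and $F=[\mu]^{-1}[h]\mathcal G[h]$, we obtain (3) with

$$A+\Delta=\operatorname{Re}\big((I+jT)(I+\mathcal L+jF)^{-1}(I+jT)\big).\tag{4}$$

Here $\|T\|_\infty,\|F\|_\infty\le\nu$ and $\|A\|_\infty=1$. Expand the inverse as $\sum_{r\ge0}(-jAF)^rA$. The product is majorized, degree by degree in $(T,F)$, by

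$$\frac{(1+\nu)^2}{1-\nu}=1+3\nu+4\nu^2+4\nu^3+\cdots .$$

The term of degree zero is $A$, and the terms of odd degree are imaginary. Summing the others gives the bound. ∎

## IV. Problem Formulation

### A. Second-order conditions

Let $X$ be real and self-adjoint. The function $-\frac12\langle u,Xu\rangle$ is critical at $\theta$ exactly when $\operatorname{Im}(\bar u\,Xu)=0$. At any $\theta$, its Hessian in the direction $x\in\mathbb R^n$ is

$$\mathcal H_X[x]=\int x^2\operatorname{Re}(\bar u\,Xu)-\langle xu,X(xu)\rangle=\sum_{k<l}\mu_kX_{kl}\cos(\theta_k-\theta_l)(x_k-x_l)^2 .\tag{5}$$

**Definition 2 (Benign potential).** The potential $\mathcal S$ is *benign* if every critical point with positive semidefinite Hessian is synchronous. □

Since $\mathcal S$ is invariant under a common rotation, the local minima of a benign potential are exactly the synchronous states.

**Problem 1 (Stiffness threshold).** Find the least number such that every lossless network with larger stiffness, and with no cycle longer than $N$, has a benign potential.

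### B. The uniform ring

A ring with identical machines, buses and lines can be given any stiffness by scaling its lines.

**Proposition 4.1 (Twisted state).** On a lossless uniform ring of $N\ge5$ buses, the point $\theta_k=2\pi k/N$ is critical. Its Hessian is positive definite modulo rotation if and only if $\Lambda<\lambda_N$.

*Proof of Proposition 4.1:* On the $r$-th Fourier mode, $\mathcal L$ and $A$ have the eigenvalues

$$\ell_r=\Lambda\frac{\sin^2(\pi r/N)}{\sin^2(\pi/N)},\qquad \alpha_r=\frac1{1+\ell_r}.$$

Since $Au=\alpha_1u$, the point is critical. By (5), the Hessian has eigenvalues $\alpha_1-\frac12(\alpha_{r-1}+\alpha_{r+1})$.

The mode $r=0$ is the rotation. For $r\not\equiv0,\pm1$ we have $\alpha_{r\pm1}\le\alpha_1$, and at least one inequality is strict because $N\ge5$. For $r=\pm1$, put $c=4\cos^2(\pi/N)$, so that $\ell_2=c\Lambda$. The eigenvalue is then

$$\frac{\Lambda(c-2-c\Lambda)}{2(1+\Lambda)(1+c\Lambda)},$$

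which is positive exactly when $\Lambda<1-2/c=\lambda_N$. ∎

## V. The Stiffness Threshold

The main result says that the ring is the worst case.

**Theorem 5.1 (Solution to Problem 1).** Consider a lossless network satisfying Assumption 1 with no cycle longer than $N$, where $N\ge4$. If $\Lambda>\lambda_N$, then $\mathcal S$ is benign. For $N\ge5$, no smaller constant has this property. In particular, $\Lambda\ge\frac12$ suffices on every graph, and $\frac12$ is the best constant independent of the graph.

### A. Line and bus inequalities

Fix $N\in\{4,5,\dots,\infty\}$, with $\lambda_\infty=\frac12$, and put

$$\lambda=\lambda_N,\qquad s=\sin\frac\pi N,\qquad c=4(1-s^2)=\frac2{1-\lambda},\qquad \beta_*=1-\lambda^2 .$$

Both $\lambda$ and $s^2$ lie in $[0,\frac12]$. For $\rho\in[0,1]$ define

$$\beta=\frac{1-\lambda}{1-\lambda\rho},\qquad \gamma=\rho\beta,\qquad \sigma=1+(1+\lambda)(1-\rho),\qquad K=c\beta^2+8s^2(\beta-\beta_*)^2 .$$

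Note that $0<\beta\le1$. These functions make the next two lemmas tight on the ring at $\Lambda=\lambda$, where the normalized voltage is $\rho=1/(1+\lambda)$.

**Lemma 5.2 (Line inequality).** For $i=1,2$ let $v_i=\rho_iw_i$ with $\rho_i\in[0,1]$ and $|w_i|=1$. Let a subscript $i$ denote evaluation at $\rho_i$, and put $d=\frac12|w_1-w_2|$. Then

$$(\gamma_1-\gamma_2)^2+|\gamma_1w_1^2-\gamma_2w_2^2|^2+32s^2\beta_*^2\rho_1\rho_2\,d(d-s)\le\operatorname{Re}\big(\overline{(v_1-v_2)}(K_1v_1-K_2v_2)\big).$$

*Proof of Lemma 5.2:* Since $\operatorname{Re}(\bar w_1w_2)=1-2d^2$, the first two terms on the left add up to

$$2(\gamma_1-\gamma_2)^2+16\rho_1\rho_2\beta_1\beta_2\,d^2(1-d^2),$$

and the right side equals

$$(\rho_1-\rho_2)(\rho_1K_1-\rho_2K_2)+2\rho_1\rho_2(K_1+K_2)d^2 .$$

**Step 1:** (Magnitudes) Let $t=\lambda\rho/(1-\lambda\rho)$, so that $0\le t\le(c-2)/2\le1$. We have $\rho\beta'=t\beta$ and $\gamma'=(1+t)\beta$. Hence

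$$(\rho K)'=c\beta^2(1+2t)+8s^2\big((\beta-\beta_*)^2+2t\beta(\beta-\beta_*)\big)\ge\beta^2\big(c(1+2t)-8s^2t^2\big).$$

Using $c-2\ge2t$ and $8s^2\le4$, we get

$$(\rho K)'-2\gamma'^2\ge\beta^2\big((c-2)(1+2t)-6t^2\big)\ge2\beta^2t(1-t)\ge0 .$$

Integration and the Cauchy–Schwarz inequality give $2(\gamma_1-\gamma_2)^2\le(\rho_1-\rho_2)(\rho_1K_1-\rho_2K_2)$.

**Step 2:** (Angles) Expanding both sides verifies the identity

$$Kd^2-4\beta^2d^2(1-d^2)-8s^2\beta_*^2\,d(d-s)=4\beta^2d^2(d-s)^2+8sd(\beta d-\beta_*s)^2 .$$

Its right side is nonnegative. Add its instances at $\rho_1$ and $\rho_2$, multiply by $2\rho_1\rho_2$, and use $2\beta_1\beta_2\le\beta_1^2+\beta_2^2$. Together with Step 1, this proves the lemma. ∎

**Lemma 5.3 (Bus inequality).** For $\rho\in[0,1]$ and $q=1-(1+\lambda)\rho$,

$$P(\rho):=\rho\sigma^2-2\sigma+1+(1-\gamma)^2+\tfrac12K\rho(1-\rho)+(1+\lambda)^2(1-\rho)q\le0 .$$

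*Proof of Lemma 5.3:* By continuity we may take $\rho>0$. The definitions give

$$1-\rho\sigma=(1-\rho)q,\qquad 1-\gamma=\frac{1-\rho}{1-\lambda\rho},\qquad \beta-\beta_*=-\lambda\beta q .$$

It follows that

$$\rho\sigma^2-2\sigma+1=\frac{1-\rho}\rho\big((1-\rho)q^2-1\big),\qquad (1-\gamma)^2+\frac c2\beta^2\rho(1-\rho)=\frac{1-\rho}{1-\lambda\rho}.$$

We also have

$$-1+\frac\rho{1-\lambda\rho}+(1+\lambda)^2\rho q=-q^2\Big(1-\frac{\lambda^2\rho}{1-\lambda\rho}\Big).$$

Substitution yields

$$P(\rho)=-(1-\rho)\,q^2\Big(1-\frac{\lambda^2}{1-\lambda\rho}-4s^2\lambda^2\rho\beta^2\Big).$$

Each of the two subtracted terms is at most $\frac12$. ∎

### B. A bound on the Hessian

For any $\theta$, put $v=Au$, so that $\mathcal Lv=u-v$. Write $v=\rho w$ with $\rho_k\ge0$ and $|w_k|=1$. Since $A$ is stochastic, $\rho_k\le1$, and we evaluate $\beta,\gamma,\sigma,K$ entrywise at $\rho$. Put

$$\chi=\operatorname{Re}(\bar uw),\qquad d_{kl}=\tfrac12|w_k-w_l|,\qquad \mathcal Z=\sum_{k<l}a_{kl}\rho_k\rho_l\,d_{kl}(d_{kl}-s).$$

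The next estimate requires neither criticality nor a bound on the cycles.

**Proposition 5.4 (Two test directions).** At every $\theta$, the sum $\Sigma=\mathcal H_A[\sigma\cos\theta]+\mathcal H_A[\sigma\sin\theta]$ satisfies

$$\Sigma\le-(1+\lambda)^2\Big(1-\frac\lambda\Lambda\Big)\|\mathcal Lv\|^2-16s^2\beta_*^2\mathcal Z+9\int\rho(1-\chi).\tag{6}$$

*Proof of Proposition 5.4:* We have $u\cos\theta=(u^2+1)/2$ and $u\sin\theta=(u^2-1)/(2j)$. By (5) and the parallelogram law,

$$\Sigma=\int\rho\chi\sigma^2-\tfrac12\langle\sigma,A\sigma\rangle-\tfrac12\langle\sigma u^2,A(\sigma u^2)\rangle .$$

Since $A^{-1}=I+\mathcal L$ is positive definite, all vectors $x,y$ satisfy

$$\langle x,Ax\rangle\ge2\langle x,y\rangle-\|y\|^2-\mathcal E(y).$$

Apply this to $(x,y)=(\sigma,2-\gamma)$ and to $(x,y)=(\sigma u^2,\gamma w^2)$. As $\operatorname{Re}(\bar u^2w^2)=2\chi^2-1$, we obtain

$$\Sigma\le\int\Big(\rho\chi\sigma^2-2\sigma+1+(1-\gamma)^2+2\sigma\gamma(1-\chi^2)\Big)+\tfrac12\big(\mathcal E(\gamma)+\mathcal E(\gamma w^2)\big).$$

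Summing Lemma 5.2 over the lines with weights $a_{kl}$ gives

$$\mathcal E(\gamma)+\mathcal E(\gamma w^2)+32s^2\beta_*^2\mathcal Z\le\langle Kv,\mathcal Lv\rangle=\int K\rho(\chi-\rho).$$

The relation $\mathcal Lv=u-v$ also gives

$$\|\mathcal Lv\|^2-\lambda\mathcal E(v)=\int\big((1-\rho)q+(2+\lambda)\rho(1-\chi)\big).$$

Combining the last three displays,

$$\Sigma+(1+\lambda)^2\big(\|\mathcal Lv\|^2-\lambda\mathcal E(v)\big)+16s^2\beta_*^2\mathcal Z\le\int\big(P(\rho)+\rho(1-\chi)\,\Xi\big),$$

where

$$\Xi=-\sigma^2+2\sigma\beta(1+\chi)-\tfrac12K+(1+\lambda)^2(2+\lambda).$$

Since $\chi\le1$ and $K\ge2\beta^2$, we have $\Xi\le3\beta^2+\frac{45}8<9$. Lemma 5.3 and the spectral bound $\mathcal E(v)\le\|\mathcal Lv\|^2/\Lambda$ now give (6). ∎

*Proof of Theorem 5.1:* Let $\theta$ be critical with positive semidefinite Hessian.

**Step 1:** (Voltages align with rotors) Criticality says that $\bar u_kv_k$ is real. Taking the $k$-th coordinate direction in (5) gives $\bar u_kv_k\ge A_{kk}>0$. Hence $w=u$ and $\chi=1$.

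**Step 2:** (Cycle decomposition) Orient each line so that the angle increases along it by $2\phi_{kl}\in[0,\pi]$ modulo $2\pi$. Then $d_{kl}=\sin\phi_{kl}$. Put

$$J_{kl}=a_{kl}\rho_k\rho_l\sin2\phi_{kl}\ge0 .$$

Since $\operatorname{Im}(\bar v\,\mathcal Lv)=\operatorname{Im}(\bar vu)=0$, the flow $J$ is conserved at every bus. It is therefore a nonnegative combination of unit flows around directed cycles in its support.

On such a cycle the increments $2\phi_{kl}$ are positive and sum to a multiple of $2\pi$, hence to at least $2\pi$. The cycle has at most $N$ lines, so the sum of $\phi_{kl}-\pi/N$ along it is nonnegative. Consequently

$$\sum_{\text{lines}}J_{kl}\Big(\phi_{kl}-\frac\pi N\Big)\ge0 .$$

Concavity of the sine gives $\sin\phi-s\ge(\phi-\pi/N)\cos\phi$ on $[0,\pi/2]$. Thus $\mathcal Z$ is at least half of the last sum, and $\mathcal Z\ge0$.

**Step 3:** (Conclusion) By (6),

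$$0\le\Sigma\le-(1+\lambda)^2(1-\lambda/\Lambda)\|\mathcal Lv\|^2 .$$

Since $\Lambda>\lambda$, this forces $\mathcal Lv=0$. Then $v$ is constant and $u=v$, so $\theta$ is synchronous. Optimality follows from Proposition 4.1, and the last assertion holds because $\lambda_N$ increases strictly to $\frac12$. ∎

**Remark 1 (Loop flows).** In a lossless network $\hat v=jhv$, so $J_{kl}$ is the magnitude of the active power on a line. If $J=0$, then Step 2 works with $N=4$ on any graph. Every non-synchronous local minimum therefore circulates power around some cycle. □

**Remark 2 (The condition number criterion).** At synchrony, $\mathcal H_A$ is represented by $I-A$, whose positive eigenvalues lie in $[\Lambda/(1+\Lambda),1)$. This is why [11, Thm. 2.1] applies when $\Lambda\ge1$. It can also apply to some networks of low stiffness, such as uniform complete graphs.

However, no diagonal preconditioner lowers the constant $1$ over all graphs. On a uniform ring, scale the preconditioner so that its smallest entry is $1$. The preconditioned matrix has largest eigenvalue at least $1-A_{kk}$, and by the min-max principle its second smallest is at most $\Lambda/(1+\Lambda)$. For fixed $\Lambda$, the entry $A_{kk}=\frac1N\sum_r\alpha_r$ tends to zero. The criterion thus fails on long rings for every $\Lambda<1$. □

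### C. Losses and loads

The dynamic model of [1] has dissipation in every element. Because (6) holds at every $\theta$, it also applies at the critical points of the lossy potential.

**Theorem 5.5 (Small losses).** Under Assumption 1, the following hold.

(i) On any graph, $\mathcal S$ is benign if $(1-161\nu^2)\Lambda>\frac12$.

(ii) A fixed network satisfying the hypotheses of Theorem 5.1, including $\Lambda>\lambda_N$, remains benign when sufficiently small resistances and load conductances are added.

*Proof of Theorem 5.5:* For (i), take $N=\infty$, so that $\lambda=\frac12$ and $s=0$. Put $\epsilon=4\nu^2/(1-\nu^2)$. The hypothesis implies $\Lambda>\frac12$ and

$$40\epsilon\le161\nu^2<1-\frac1{2\Lambda}<1 .\tag{7}$$

Let $\theta$ be a critical point of $\mathcal S$ with positive semidefinite Hessian. Keep $v=Au$, put $\delta=\|\mathcal Lv\|=\|u-v\|$, and let $m$ be the $\mu$-weighted mean of $v$. Then $\|v-m\|\le\delta/\Lambda\le2\delta$, so $\|u-m\|\le3\delta$. By Lemma 3.1, every vector $x$ satisfies

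$$\sum_{k<l}\mu_k|\Delta_{kl}|\,|x_k-x_l|^2\le2\epsilon\|x-m\|^2 .\tag{8}$$

**Step 1:** (Misalignment) Put $z=\bar uv$ and $\eta_k=\sum_{l\ne k}\Delta_{kl}\bar u_ku_l$, so that $|\eta_k|\le\epsilon$. Criticality and the diagonal of the Hessian show, as before, that $z_k+\eta_k$ is real and positive. Hence

$$\rho_k(1-\chi_k)=|z_k|-\operatorname{Re}z_k\le2\epsilon .$$

If $|1-z_k|\ge\frac34$, this is at most $\frac{32}9\epsilon|u_k-v_k|^2$. Otherwise $\operatorname{Re}z_k>\frac14$, and

$$|z_k|-\operatorname{Re}z_k\le2(\operatorname{Im}z_k)^2=2(\operatorname{Im}\eta_k)^2 .$$

By Cauchy–Schwarz, $(\operatorname{Im}\eta_k)^2\le\epsilon\sum_l|\Delta_{kl}||u_k-u_l|^2$. Then (8) gives $\int(\operatorname{Im}\eta)^2\le36\epsilon^2\delta^2$. Since $\epsilon<\frac1{40}$,

$$9\int\rho(1-\chi)\le(32+648\epsilon)\epsilon\delta^2\le49\epsilon\delta^2 .$$

**Step 2:** (Perturbed Hessian) From $1-\rho\le|u-v|$ we get $\|\sigma u-m\|\le\frac92\delta$. By (5) and (8),

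$$\mathcal H_\Delta[\sigma\cos\theta]+\mathcal H_\Delta[\sigma\sin\theta]\le2\epsilon\|\sigma u-m\|^2\le41\epsilon\delta^2 .$$

Adding this to (6) gives

$$0\le\Big(90\epsilon-\frac94\Big(1-\frac1{2\Lambda}\Big)\Big)\delta^2 .$$

The coefficient is negative by (7). Thus $\delta=0$ and $\theta$ is synchronous.

**Step 3:** (Fixed network) For (ii), work modulo rotation. The potential depends continuously on the losses in the $C^2$ norm, and by (3) synchrony is always critical. For small losses the Hessian stays positive definite on a fixed small ball around synchrony, so this ball contains no other critical point. Suppose critical points with positive semidefinite Hessian existed outside it for arbitrarily small losses. A limit point of them would contradict Theorem 5.1. ∎

**Remark 3 (The loss restriction).** Consider a uniform ring with $R_s=R_t=C=0$ and $G_k=\nu b_k$. By (4), the calculation of Proposition 4.1 applies with $\alpha_r=f(1+\ell_r)$, where $f(x)=x/(x^2+\nu^2)$. For $\nu\le1$, the twisted state is a nondegenerate minimum when

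$$2f(1+\Lambda)-f(1)-f(1+c\Lambda)>0 .$$

At $(c,\Lambda,\nu)=(4,\frac12,0)$ the left side vanishes, and its derivatives in $\Lambda$ and $\nu^2$ are $-\frac49$ and $\frac49$. The threshold for long rings is therefore $\frac12+\nu^2+O(\nu^4)$. So the order $\nu^2$ in (i) is correct, although the constant $161$ is not optimized.

If $\nu^2>1+\Lambda$, then $\alpha_1>\alpha_0$, and synchrony is not even a local minimum. Some restriction on the loads is thus necessary. □

## VI. Closed-Loop Synchronization

Now let all resistances, conductances and capacitances be positive, and let the rotor currents start at their set-points. The excitation feedback of [1] keeps them there. Its torque feedback is

$$u_m=D\omega_0\mathbb 1+\hat\tau_e(\theta)-\nabla\mathcal S(\theta),$$

where $D$ is the damping matrix and $\hat\tau_e$ the steady-state electrical torque.

Measure $\theta$ in the frame rotating at $\omega_0$. Let the real vector $y$ collect the speed error $\tilde\omega$ and the deviation of the circuit variables from $\hat\pi(\theta)$. By [1, Sec. V-B], the closed loop has the form

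$$\dot\theta=\tilde\omega,\qquad \mathcal M\dot y=-\mathcal D(\theta)y-\big(\nabla\mathcal S(\theta),0\big).\tag{9}$$

Here $\mathcal D$ is analytic and $\mathcal M=\operatorname{blkdiag}(M,Q)$, with inertia matrix $M\succ0$ and $Q=\operatorname{blkdiag}(L_s,C,L_t)$. Put $R=\operatorname{blkdiag}(R_s,G,R_t)$. The damping condition of [1], written in real coordinates, is

$$D\succ\tfrac14(\partial_\theta\hat\pi)^\top Q^2R^{-1}\,\partial_\theta\hat\pi\qquad\text{for all }\theta,\tag{10}$$

and it is shown there to be equivalent to $\mathcal D+\mathcal D^\top\succ0$.

**Corollary 6.1 (Almost global synchronization).** Let Assumption 1 and (10) hold.

(i) Under either condition of Theorem 5.5, almost every solution of (9) converges to a point with $y=0$ and $\theta$ synchronous.

(ii) Take a lossless uniform ring with $N\ge5$ and $\Lambda<\lambda_N$. After sufficiently small positive losses are added, a nonempty open set of solutions fails to synchronize.

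*Proof of Corollary 6.1:* We follow the standard argument for analytic gradient-like systems [13], using the two results in the Appendix. The constants $\kappa_i$ below are positive.

**Step 1:** (Convergence) Put $\zeta^2=|y|^2+|\nabla\mathcal S|^2$ and

$$V=\tfrac12y^\top\mathcal My+\mathcal S+\kappa_0\,\tilde\omega^\top M\nabla\mathcal S .$$

Along (9),

$$\dot V=-y^\top\mathcal Dy-\kappa_0|\nabla\mathcal S|^2+\kappa_0\,O\big(|y|^2+|y||\nabla\mathcal S|\big),$$

uniformly on the torus. For small $\kappa_0$ this gives $\dot V\le-\kappa_1\zeta^2$. Since $V$ is proper and bounded below, each solution is bounded and $V$ decreases to a limit $V_\infty$.

Both $|\nabla V|$ and the speed of the solution are at most $\kappa_2\zeta$. For a nonconstant solution and large times, the Łojasiewicz inequality on its limit set yields

$$-\tfrac{d}{dt}(V-V_\infty)^{1-\vartheta}\ge\kappa_3\zeta .$$

The solution therefore has finite length and converges to an equilibrium.

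**Step 2:** (Instability) At a non-synchronous equilibrium, $H=\nabla^2\mathcal S$ has a negative eigenvalue by Theorem 5.5. The linearization has the form (9), with $\mathcal D$ frozen and $\mathcal S$ replaced by $\frac12x^\top Hx$. Since $|x^\top Hx|\le\kappa_4|Hx|^2$, the corresponding quadratic function $V_2$ satisfies $\dot V_2\le-\kappa_5|V_2|$. Starting from $y=0$ and $x^\top Hx<0$, the quantity $-V_2$ grows exponentially. The linearization thus has an eigenvalue with positive real part.

**Step 3:** (Null set) Cover the non-synchronous equilibria by countably many of the neighbourhoods in Proposition A.2. A solution converging to one of these equilibria eventually stays in one such neighbourhood. At some integer time it therefore lies in one of countably many null sets. The flow maps are diffeomorphisms, which proves (i).

**Step 4:** (The ring) The minimum in Proposition 4.1 is nondegenerate modulo rotation, so it persists under small losses. Together with $y=0$, it is a strict local minimum, modulo rotation, of the nonincreasing energy $\frac12y^\top\mathcal My+\mathcal S$. Nearby solutions stay near it, which proves (ii). ∎

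## VII. Conclusions

For lossless networks with positive definite susceptance matrix, one eigenvalue and the length of the longest cycle give an optimal criterion against spurious minima of the network potential, and the uniform ring is the extremal case. The criterion persists under small losses. Under the damping condition of [1], it turns convergence to the critical set into almost global angle synchronization.

The explicit lossy bound requires $\nu<161^{-1/2}\approx0.079$, so it covers only light loading. The sharp threshold at a given loss ratio remains open.

## Appendix

### A. Two results on gradient-like flows

**Proposition A.1 (Łojasiewicz inequality, see [13]).** Let $V$ be real analytic and equal to a constant $V_\infty$ on a compact set. There are $\vartheta\in(0,1)$ and $\kappa>0$ such that $|V-V_\infty|^\vartheta\le\kappa|\nabla V|$ on a neighbourhood of that set.

**Proposition A.2 (Centre-stable manifold, [14, Thm. III.7]).** Suppose the linearization of a smooth vector field at an equilibrium has an eigenvalue with positive real part. Then the equilibrium has an open neighbourhood $U$ such that the points whose forward orbits stay in $U$ lie in a $C^1$ submanifold of positive codimension.
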